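# Deterministic Sketches of Distributed Sliding-Window Streams, Mergeable at Any Depth in Near-Optimal Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sliding-window queries over distributed streams call for synopses that are small and can be aggregated repeatedly. The ECM-sketch of Papapetrou, Garofalakis and Deligiannakis can be aggregated, but its error bound grows with the depth of the aggregation tree, and its size is quadratic in $1/\epsilon$. We introduce a deterministic synopsis, the *BW-sketch*, whose guarantee is independent of the aggregation tree and of the arrival order. For every key and every range within a window of length $N$, it estimates the key's frequency to within $\epsilon$ times the number of arrivals in that range. For polynomially many keys and arrivals, it occupies $O(\epsilon^{-1}\log^2N\log\log N)$ bits. This is within a $\log\log N$ factor of the lower bound for one counter on one ordered stream. To our knowledge, the best earlier deterministic, fully mergeable bound was $O(\epsilon^{-1}\log^3N)$ bits, even for one counter.

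## 1. INTRODUCTION

Monitoring systems observe events at many sites and usually care only about the recent ones. Since the events are too numerous to centralize, each site keeps a synopsis, and the synopses are combined as they travel through the network.

Papapetrou et al. [14] showed how to combine exponential histograms in this way. Their Theorem 4 bounds the relative error of one aggregation by $\epsilon+\epsilon'+\epsilon\epsilon'$, and their bound after $D$ levels is $D\epsilon(1+\epsilon)+\epsilon$. Placing a histogram in each cell of a Count-Min array yields the ECM-sketch, which supports frequency queries. To meet a fixed error target, the space must therefore grow linearly with $D$.

*Example:* Routers count recent packets per destination in order to detect attacks. A collector folds each incoming report into a running synopsis. The aggregation tree is then a path, and $D$ is the number of reports. Reports may also arrive late. The collector needs a guarantee that is insensitive to both effects. □

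**Our Contributions.** We remove the dependence on depth and reduce the space to nearly that of a single exponential histogram.

• **Aggregation at Any Depth.** BW-sketches (budgeted window sketches) keep their size and error bounds under every sequence of insertions and aggregations (Theorem 2). They answer point, inner-product and frequent-item queries deterministically.

• **Near-Optimal Space.** Table 1 compares the bounds. We improve on the best deterministic ones by a factor of about $\log N/\log\log N$, both for mergeable counters and for frequencies on a single out-of-order stream.

| Synopsis | Queries | Deterministic | Aggregation | Bits, up to constants |
|---|---|---|---|---|
| Exponential histogram [8, 14] | counts | yes | depth $D$ | $D\epsilon^{-1}\log^2N$ |
| ECM-sketch [14] | frequencies | no | depth $D$ | $D\epsilon^{-2}\log^2N$ |
| Biased q-digest [6, 7] | counts | yes | arbitrary | $\epsilon^{-1}\log^3N$ |
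| Domes–Veselý [9] | counts | no | arbitrary | $\epsilon^{-1}\log^2N\,(\log\frac1\epsilon+\log\log N)$ |
| Chan et al. [4] | frequencies | yes | stated for one stream | $\epsilon^{-1}\log^3N$, ignoring $\log\log N$ |
| **BW-sketch** | frequencies | yes | arbitrary | $\epsilon^{-1}\log^2N\log\log N$ |
| Lower bound [8] | counts | yes | none | $\epsilon^{-1}\log^2N$ |

**Table 1: Space for polynomially many keys and arrivals, $\epsilon\ge N^{-1/2}$, and constant failure probability.**

## 2. RELATED WORK

**Sliding-Window Synopses.** Datar et al. [8] introduced exponential histograms. They also proved that deterministic window counting with relative error $\epsilon\ge N^{-1/2}$ needs $\Omega(\epsilon^{-1}\log^2N)$ bits. Busch and Tirthapura [3] treated out-of-order arrivals deterministically. Cormode et al. [7] connected that setting to relative-error quantiles and handled frequent items, for which Chan et al. [4] later reduced the space.

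The size of the ECM-sketch is listed in [14] as linear in $1/\epsilon$. However, the bound derived there is proportional to $1/(\epsilon_{sw}\epsilon_{cm})$ with $\epsilon_{sw}+\epsilon_{cm}\le\epsilon$, which is at least $4/\epsilon^2$. Table 1 uses the latter.

**Mergeable Rank Summaries.** Agarwal et al. [1] formalized mergeability. The q-digest [15] and its relative-error version [6] are deterministic and fully mergeable. Gupta et al. [11] saved a logarithmic factor for additive error, without proving full mergeability. For relative error, near-optimal randomized summaries are due to Gribelyuk et al. [10] and, with full mergeability, to Domes and Veselý [9]. Applied to timestamps, these summaries give window counts but not per-key frequencies.

**Borrowed Ideas.** Our levels of doubling mass follow [12], and our rule for dropping keys adapts Misra and Gries [13]. From [11] we take the idea of spending $O(1)$ bits per dyadic node while keeping finer counts elsewhere. Sharing space among rank scales appears in [9, 10]. Our potential is of the multiplicative-weights type [2]. The new element is a single potential, computable from the sketch and subadditive under aggregation, that controls the loss of keys, of time resolution and of counter precision together.

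## 3. PRELIMINARIES

**Model.** An item has a key in $\{1,\dots,M\}$ and an integer timestamp. All sites know a bound $n$ on the total number of items in any $N$ consecutive time units. Queries are posed at a time no earlier than any timestamp. For $\tau\le N$, let $f^\tau$ be the frequency vector of the last $\tau$ time units. Aggregation corresponds to multiset union, and an insertion is an aggregation with a one-item sketch.

**From Windows to Prefixes.** Cut time into epochs of length $N$. Keep one sketch for the latest epoch seen and one for the epoch before it, and aggregate epoch by epoch. Number the time units of an epoch backwards, so that position 1 is the newest. A query range then consists of a prefix of each of at most two epochs, and the two errors add.

It thus suffices to treat at most $n$ items at positions $1,\dots,U-1$, where $U$ is the least power of two above $N$. Let $f_a(x)$ count the items with key $a$ at positions at most $x$, and let $R(x)=\sum_af_a(x)$. We must estimate $f_a(x)$ within $\epsilon R(x)$. Position $x$ is *active* if $R(x)>0$.

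**Parameters.** Logarithms are binary, and $0<\epsilon<1$. Hidden constants do not depend on the constant $\xi$ below, except in the final space and time bounds.

| Notation | Value |
|---|---|
| $\gamma$ | $2^{-8}$ |
| $\xi$ | a sufficiently small absolute constant, a power of two |
| $L$ | least power of two with $2^L\ge n(M+1)U$ and $L\ge\xi^{-3}$ |
| $K$ | least power of two with $K\ge24/(\xi\epsilon)$ |
| $k$ | $KL$ |
| $h$ | least power of two with $h\ge5\log L$ |
| $u_i$ | $\xi2^i/k$, for any integer $i$ |

**Table 2: Parameters.**

**Shapes.** A *dyadic interval* has the form $[m2^e,(m+1)2^e]\subseteq[0,U]$, with integers $m,e\ge0$. There are at most $L$ possible lengths. The *path* of a position is the set of dyadic intervals containing it in their interior. The position is the midpoint of the smallest of these.

Let $X$ be a set of (color, position) pairs. Its *shape* $S(X)$ is the sum, over the colors present, of $L$ plus the size of the union of that color's paths. Shape is monotone and subadditive, and one pair has shape at most $2L$. With $O(M)$ possible colors, $X$ can be written in $O(S(X))$ bits: a name for each color and three bits per tree node.

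If $Y$ is the part of $X$ at positions in $[\ell,r]$, and $Y$ has $\kappa$ colors, then
$$S(X\setminus Y)\le S(X)-S(Y)+3L\kappa.\tag{1}$$
Indeed, an interval that lies on the paths of both an inside and an outside position lies on the path of $\ell-1$ or $r+1$.

## 4. BW-SKETCHES

A BW-sketch places nonnegative masses of several *colors* at positions. For each color, we consider its total mass at positions at most $x$.

| Color | Cumulative mass | Role | Type |
|---|---|---|---|
| $a^+$, for each key $a$ | $P_a(x)$ | upper estimate of $f_a$ | upper |
| $a^-$, for each key $a$ | $Q_a(x)$ | lower estimate of $f_a$ | lower |
| spill | $T(x)$ | mass whose key was dropped | upper |
| count | $C(x)$ | upper estimate of $R$ | upper |
| budget | $B(x)$ | scale against which error is measured | lower |

The colors $a^\pm$ are *keyed*. The *direction* of upper colors is left, and that of lower colors is right. To *round* a collection of masses to unit $u$, round its cumulative functions to multiples of $u$, upwards for upper colors and downwards for lower ones. This occupies no new pair.

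Mass is kept in *stores*, each with an integer *level*. For each $i\ge0$ there is a *level store* $i$, which holds *atoms* of mass $u_i$. The other stores are buffers (Section 4.3) and a temporary scratch store. The sketch of one item with key $a$ has mass 1 of each of $a^+$, $a^-$, count and budget at the item's position, in level store 0.

Let $S_i(x)$ be the shape of the occupied pairs of level store $i$ at positions at most $x$. Define
$$H=\frac1L\sum_iu_iS_i,\qquad V=C+T+\sum_aP_a,$$
$$E_0=V+H,\qquad E_a=C+H+\xi\big(K(P_a-Q_a)+T\big).$$
Thus $E_a$ includes the uncertainty about key $a$, and $H$ charges for description length. For $q\in\{0,\dots,M\}$ and active $x$, put
$$\phi_q(x)=\Big(\frac{E_q(x)}{B(x)}\Big)^L,\qquad w_q(x)=\frac{\phi_q(x)}{B(x)},\qquad\Phi=\sum_{q,x}\phi_q(x).$$
We call the $w_q(x)$ *weights* and $\Phi$ the *potential*. If $B$ vanishes at an active position, then $\Phi=\infty$.

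### 4.1 Query Answering

Two further quantities are used only in the analysis. Let $\hat B(x)\ge B(x)$ be the total budget mass ever issued at positions at most $x$, including that of the one-item sketches. Give mass in a store of level $i$ an *allowance* of $4\gamma(2-i/L)$ per unit, plus $4\gamma$ per unit if it is keyed. Let $A(x)$ be the total allowance at positions at most $x$.

A sketch is *sound* if the following hold.

- **(I1)** $Q_a\le f_a\le P_a+T/K$ for all $a$, and $R\le C$.
- **(I2)** $\hat B+A\le2R+V/12$.
- **(I3)** $2^i\le256R(y)$ whenever a store of level $i$ has mass at $y$, or is a buffer whose interval contains $y$.
- **(I4)** $\Phi\le6^L$.

By (I3), all mass lies at active positions and levels are at most $2L$. Hence allowances per unit lie in $[0,12\gamma]\subseteq[0,1/12]$.

**Point Queries.** The estimate of $f_a(x)$ is $Q_a(x)$.

THEOREM 1. *In a sound sketch, $0\le f_a-Q_a\le\epsilon R$ for every key $a$. Moreover, for every $q$,*
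$$B/4\le\hat B/4\le R\le E_q\le6B.\tag{2}$$

PROOF. (I4) gives $E_q\le6B$, and (I1) gives $E_q\ge C\ge R$. Since $V\le6B\le6\hat B$, (I2) gives $\hat B\le4R$. Finally, $\xi K(f_a-Q_a)\le E_a\le6B\le24R$. □

### 4.2 Zones, Prices and Marks

Let $w=\sum_qw_q$ and $W(y)=\sum_{x\ge y}w(x)$. For an integer pair $(s,j)$, called a *label*, we always write $\Lambda=(1+\xi)^j$ and $\theta=\xi\Lambda/L$. The *zone* of the label and its two enlargements are the following sets of active positions:
$$Z=\{y:\ 2^s\le B(y)<2^{s+1},\ \ \Lambda\le W(y)<(1+\xi)\Lambda\},$$
$$Z_t=\{y:\ |\log B(y)-s|\le10t,\ \ |\log_{1+\xi}W(y)-j|\le2t\},\qquad t=1,2.$$
They are intervals, because $B$ and $W$ are monotone. In a sound sketch, $1/6\le B\le4n$ and $4^{-L}/(4n)\le W\le6^{L+1}$ at active positions. So there are $O(L/\xi)$ nonempty zones.

Edge $x$ joins positions $x$ and $x+1$. Its *price* for color $c$ is
$$\omega_c(x)=\begin{cases}w_0(x)+Kw_a(x)&\text{if }c=a^\pm,\\ w(x)&\text{otherwise.}\end{cases}$$
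For a function $\omega$ on edges, write $\omega([y,z])=\sum_{y\le x<z}\omega(x)$. The *distance* between $y$ and $z$ for color $c$ is $\omega_c([y,z])$.

Fix a color $c$, a label and an interval $I=[\ell,r]$. A dyadic interval $J$ is *heavy* if $\omega_c(J\cap I)>\theta$. The *marks* are $\ell$, $r$, and the positions of $I$ that are endpoints or midpoints of heavy intervals. Distances and marks always refer to the current weights.

### 4.3 Segments and Buffers

A *segment* is the content of one level store in one zone, if nonempty. It has the zone's label. Its interval $I$ runs from its leftmost occupied position to the right end of the zone.

A *buffer* has a name $(s,j,d)$, where $(s,j)$ is its label and $d$ is a power of two. Its level is $s-h$, and its masses are multiples of $u_{s-3d}$. Its interval $I$ is set to $Z_1$ at creation and never changes. The buffer is

- *fresh* if $Z\subseteq I\subseteq Z_2$ currently holds;
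- *oversize* if its shape exceeds $k/\xi$ or it has more than $k/(\xi d)$ occupied pairs.

For a segment or a fresh buffer,
$$B=\Theta(2^s)\ \text{ and }\ W=\Theta(\Lambda)\ \text{ on }I,\qquad w(I)=O(\xi\Lambda).\tag{3}$$

## 5. ORDER-PRESERVING AGGREGATION

### 5.1 Aggregation of BW-Sketches

To aggregate two sketches, first *merge* them: add corresponding level stores and keep all buffers of both. Then apply the rules below until none applies. We call the result *reduced*. One-item sketches are also reduced before use.

The order of priority is Seal, Discard in a buffer, Absorb, Discard in a segment, Compact. Other choices are made in any fixed way. In each rule, $I=[\ell,r]$ and the label are those of the segment or buffer concerned.

**Seal.** This applies to a buffer that is not fresh, is oversize, or shares its name with another. Round its content to unit $u_{s-h}$, add it to level store $s-h$, and delete the buffer.

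**Discard.** This applies to a buffer or segment containing $K$ keyed colors of the same sign. For a segment of level $i$, let $u=u_i$. For a buffer, let $u$ be the least total mass in it of any of these colors. Remove mass $u$ of each of the $K$ colors, in whole units of the store. If the sign is $+$, add spill $Ku$ at $\ell$. In either case, issue budget $\gamma Ku$ at $r$. The new mass goes into the same store.

**Absorb.** This applies to an atom of level store $i$ at a position $y$ in a zone $(s,j)$ with $s-i\ge2h$. Let $d$ be the power of two with $d\le s-i<2d$, so that $2h\le d\le2L$. Transfer the atom to buffer $(s,j,d)$, creating the buffer if it is absent. Choose its destination using the weights before the transfer, among $y$ and the positions of $I$ in the atom's direction:

1. If a position occupied by its color in the buffer is within distance $2d\theta$, move it there.
2. Otherwise, move it to the farthest mark within distance $d\theta$. Such a mark exists by Lemma 3(a).

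Issue budget $\gamma du_i/L$ at $r$ in the buffer. This is a multiple of $u_{s-3d}$, because $i>s-2d$ and $2^d\ge L/\gamma$.

**Compact.** This applies to a segment of level $i$ with at least $k/\xi$ atoms or with shape at least $k/\xi$. The interval and label stay fixed during the following steps.

1. If there are at least $k/\xi$ atoms, transfer exactly that many, of total mass $2^i$, to a scratch store of level $i'=i+1$, and issue budget $\gamma2^i/L$ there at $r$. This is a *promotion*. Otherwise, transfer the whole segment to a scratch store of level $i'=i$.
2. Round the scratch store to unit $u_{i'}$.
3. Move its atoms one at a time to the nearest mark in their direction, recomputing the marks after each move. An atom already on a mark stays.
4. Empty the scratch store into level store $i'$.

### 5.2 Composability of BW-Sketches

THEOREM 2. *Every BW-sketch obtained by any sequence of insertions and aggregations is sound and occupies $O(\epsilon^{-1}L^2\log L)$ bits, where $L=\Theta(\log(2nMN))$. Each operation takes time polynomial in $L/\epsilon$. Consequently, two such sketches and an epoch number give estimates satisfying*
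$$f^\tau_a-\epsilon\|f^\tau\|_1\ \le\ \hat f^\tau_a\ \le\ f^\tau_a$$
*for all keys $a$ and all ranges $\tau\le N$.*

The appendix contains the proof, whose idea is as follows. Merging cannot increase the total potential, by convexity. Discard, Absorb and Compact lose information, but each also issues budget or shortens the description, and the net effect is to lower $\Phi$. The allowances keep the issued budget within $O(R)$.

Only Seal raises $\Phi$. A buffer needs sealing only after the sketch has changed substantially, and such change entails a drop in $\Phi$ that pays for the sealing.

The factor $\log L$ arises because a zone needs $O(\log L)$ segments and buffers. Each takes $O(k/\xi)$ bits. In particular, a buffer has $O(k/(\xi d))$ counters with $O(d)$ bits on average.

## 6. OTHER APPLICATIONS

### 6.1 Counts and Relative-Error Ranks

With $M=1$, Theorem 2 gives a window counter with relative error $\epsilon$ at every aggregation depth. This directly strengthens Theorem 4 of [14]. Reading positions as values, it also gives a deterministic, fully mergeable relative-error rank summary of $O(\epsilon^{-1}L^2\log L)$ bits.

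### 6.2 Inner Products

Let $f$ and $g$ be the frequency vectors of two streams in a query range. Since $0\le\hat f\le f$ and $0\le\hat g\le g$,
$$0\le\langle f,g\rangle-\langle\hat f,\hat g\rangle=\langle f-\hat f,g\rangle+\langle\hat f,g-\hat g\rangle\le2\epsilon\|f\|_1\|g\|_1.$$
Only stored keys contribute to the estimate.

### 6.3 Frequent Items

A second sketch with $M=1$ gives $\hat m\in[(1-\epsilon)\|f\|_1,\|f\|_1]$. For a threshold $\psi>\epsilon$ and a nonempty range, report the stored keys with $\hat f_a\ge(\psi-\epsilon)\hat m$. Every key with $f_a\ge\psi\|f\|_1$ is reported, and no key with $f_a<(\psi-2\epsilon)\|f\|_1$ is.

## 7. CONCLUSIONS

Frequencies over time-based sliding windows can be summarized deterministically, under arbitrary aggregation, in nearly the space of one exponential histogram. We do not show that the remaining $\log\log N$ factor is necessary.

The space bound concerns the sketch that is stored or transmitted. An operation may use temporary memory polynomial in $L/\epsilon$. The construction needs an advance bound on $\log n$, its constants are large, and its updates are slower than those of ECM-sketches. We have not evaluated it experimentally.

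## APPENDIX

PROOF OF THEOREM 2. An *event* is a merge or one application of a rule. We prove soundness by induction over events, so each lemma may assume that all states preceding the event are sound.

Before reduction, a one-item sketch satisfies (I1)–(I3). At its active positions, $B=1$, $H\le8u_0\le1$ and $E_q\le3$. Hence the potentials of all one-item sketches sum to at most
$$n(M+1)U\cdot3^L\le6^L.\tag{4}$$

The priorities have two consequences. First, a buffer has at most $K$ keyed colors of each sign. When an Absorb brings it to $K$, the buffer is sealed or loses a color by Discard before the next Absorb. In that Discard, $u$ is at most the mass of the atom just absorbed. Second, a segment being compacted has fewer than $K$ keyed colors of each sign. Buffers and compacted segments therefore have $O(K)$ colors.

LEMMA 1. *Every event, and every step within Compact, preserves (I1)–(I3).*

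PROOF. Under a merge, (I1) and (I2) add, and $R$ only grows.

Moves and rounding raise upper cumulative functions and reduce lower ones, so they preserve (I1). Raising an upper function by $\delta$ raises $V$ by $\delta$ and $A$ by at most $\delta/12$. Reducing a lower function does not raise $A$. So they also preserve (I2).

A negative Discard only reduces some $Q_a$. A positive Discard reduces each $P_a$ by at most $u$ and raises $T/K$ by $u$ on $x\ge\ell$. Both preserve (I1).

Issuing budget $b$ at $r$ raises $\hat B+A$ by at most $2b$ on $x\ge r$. Each rule releases at least this much allowance there:

- Discard releases at least $4\gamma Ku$. In the positive case, view it as a move to $\ell$ followed by a recoloring that leaves $V$ unchanged.
- Absorb raises the level of mass $u_i$ by $s-h-i\ge d/2$, releasing at least $2\gamma du_i/L$.
- A promotion releases $4\gamma2^i/L$.

For (I3), a new buffer has $R\ge2^{s-12}$ on its interval, which suffices for its level $s-h$ and for its later sealing. A segment Discard or a non-promoting Compact places mass only at or to the right of a position already occupied at that level. In a promotion, (2) gives
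$$2^i\le\Big(V+B+\sum_aQ_a\Big)(r)\le13B(r)\le26B(\ell)\le104R(\ell),$$
so $2^{i+1}\le256R(\ell)$. □

Consider a change from $(E_q,B)$ to $(E'_q,B')$ that leaves $R$ unchanged. Its adverse and favorable parts are
$$\Delta_q=(E'_q-E_q)^++(B-B')^+,\qquad\nabla_q=(E_q-E'_q)^++(B'-B)^+.$$
Summing over all $q$ and active $x$, define
$$\mathrm{cost}=L\sum\Delta_qw_q,\qquad\mathrm{gain}=\sum\min(L\nabla_q,B)\,w_q,\qquad\mathrm{drift}=\sum B\,|w'_q-w_q|.$$

LEMMA 2. *If the initial state is sound and $\Delta_q\le B/L$ everywhere, then*
$$\Phi'-\Phi\le O(\mathrm{cost})-\Omega(\mathrm{gain}),\qquad\mathrm{drift}=O(\mathrm{cost}+\mathrm{gain}),$$
*and $w'_q\le(1+O(L\Delta_q/B))\,w_q$.*

PROOF. Fix $q$ and $x$. Write $\phi'_q/\phi_q=e^{\beta-\alpha}$, where
$$\beta=L\Big[\Big(\ln\frac{E'_q}{E_q}\Big)^++\Big(\ln\frac B{B'}\Big)^+\Big],\qquad\alpha=L\Big[\Big(\ln\frac{E_q}{E'_q}\Big)^++\Big(\ln\frac{B'}B\Big)^+\Big].$$
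By (2), $\beta=O(L\Delta_q/B)=O(1)$ and $\min(\alpha,1)=\Theta(\min(L\nabla_q/B,1))$. Hence
$$e^{\beta-\alpha}-1\le(e^\beta-1)-(1-e^{-\alpha})\le O(\beta)-\Omega(\min(\alpha,1)).$$
Also $w'_q/w_q=e^{\beta'-\alpha'}$ with $0\le\beta'\le2\beta$ and $0\le\alpha'\le2\alpha$. This ratio lies between $1-2\min(\alpha,1)$ and $1+O(\beta)$. Multiply by $\phi_q=Bw_q$ and sum. □

By the definition of prices, moving mass $u$ over distance $\delta$ has cost at most $Lu\delta$, and has $\Delta_q\le Ku$.

LEMMA 3. *Fix a sound state, a label and an interval $I=[\ell,r]$ of active positions.*

*(a) Consecutive marks are adjacent positions or are within distance $\theta$. So every position of $I$ has a mark within distance $\theta$ in either direction, possibly itself.*

*(b) The path of a mark other than $\ell$ and $r$ consists of heavy intervals.*

*(c) If $B=\Theta(2^s)$ on $I$ and $w(I)=O(\xi\Lambda)$, then any $O(K)$ colors have $O(k)$ heavy intervals in total. This remains true with threshold $\theta/2$.*

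PROOF. (a) Let $z<z'$ be consecutive marks. If $[z,z+1]$ is heavy, then $z'=z+1$. Otherwise, let $J$ be the largest non-heavy dyadic interval containing it. Either $J$ is the root or its parent is heavy, so its right endpoint is a mark or exceeds $r$. Thus $[z,z']\subseteq J\cap I$.

(b) If the mark is an endpoint or midpoint of a heavy $J$, every interval on its path contains $J$.

(c) Fix a color $c$. At most $2L$ heavy intervals are not contained in $I$. A heavy $J\subseteq I$ of length $2^e$ has an edge of price above $\theta2^{-e}$. Call $J$ *steep* if it also has an edge of price below $\theta2^{-e-1}$, and *flat* otherwise.

There are at most $\omega_c(I)/\theta$ flat intervals of length one. Both halves of any longer flat interval have price at least $\theta/4$. It is therefore a branching node in the forest of dyadic subintervals of $I$ with price at least $\theta/4$. That forest has at most $4\omega_c(I)/\theta$ leaves, and hence at most that many branching nodes.

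On a steep interval, $\log\omega_c$ crosses the band $(\log\theta-e-1,\ \log\theta-e)$. Intervals of equal length share no edge, and different lengths give disjoint bands. So the number of steep intervals is at most the total variation $v_c$ of $\log\omega_c$ on $I$.

Color $c$ thus has at most $2L+5\omega_c(I)/\theta+v_c$ heavy intervals. Over $O(K)$ colors, $\sum_c\omega_c(I)=O(K)\,w(I)=O(k\theta)$. It remains to bound $\sum_cv_c$.

Let $\partial$ denote the increment between consecutive positions of $I$. By (2),
$$|\partial\log w_a|=O(L2^{-s})\big(\partial(V+H+B)+K\,\partial(P_a+Q_a)\big),$$
and the same holds for $w_0$ without the last term. The logarithm of a sum changes by at most the largest change in the logarithm of a summand. At $r$, both $V+H+B$ and $\sum_a(P_a+Q_a)$ are $O(2^s)$. Therefore
$$v_{a^\pm}=O\big(L+k2^{-s}(P_a+Q_a)(r)\big),$$
and $v_c=O(k)$ for each of the three other colors. These bounds sum to $O(k)$. Halving $\theta$ changes only the constants. □

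The *drop* $g$ of an event is the potential before it minus the potential after it. For a merge, the former is the sum over both inputs.

LEMMA 4. *Discard, Absorb and Compact have $g\ge0$ and drift $O(g)$.*

PROOF. In each case we show that $\mathrm{cost}=O(\xi)\cdot\mathrm{gain}$, and apply Lemma 2. Let $i$ be the level of the segment or of the absorbed atom. By (I3) and (2), or by (3), we have $2^i=O(B(x))$ for $x\ge\ell$. Every adverse change below is confined to $x\ge\ell$ and has size $O(Ku_i)=O(\xi2^i/L)$. So the condition $\Delta_q\le B/L$ holds.

*Discard.* At most two new pairs appear, which raises $H$ by at most $4u\le\xi Ku$. Hence $\Delta_q\le2Ku$ on $[\ell,r)$. On $x\ge r$, the function $V$ is unchanged and $\Delta_q\le2\xi Ku$. By (3), the cost is $O(\xi LKu\Lambda)$. The issued budget gives gain $\Omega(LKu\Lambda)$.

*Absorb.* Removing the atom from its level store does not raise $H$. The move costs at most $2Lu_id\theta=2\xi du_i\Lambda$ and affects only $x<r$. The issued budget gives gain $\Omega(du_i\Lambda)$.

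*Compact.* Step 1 has no cost and raises no weight. In a promotion, it raises $B$ by $\gamma2^i/L$ on $x\ge r$. Otherwise, by (1), it lowers $S_i$ there by at least $k/\xi-O(k)\ge k/(2\xi)$, and so lowers every $E_q$ by at least $2^i/(2L)$. Either way, the gain is $\Omega(2^i\Lambda)$.

We now show that the remaining steps cost $O(\xi2^i\Lambda)$ in total. Inductively, $\Phi$ then stays below its value before step 1, so every intermediate state is sound.

Step 2 has $\Delta_q=O(Ku_i)$. It costs $O(\xi2^i\Lambda)$ and raises weights by at most a constant factor.

Step 3 moves total mass $O(2^i)$ over distances at most $\theta$, at cost $O(\xi2^i\Lambda)$. By the last claim of Lemma 2 and $B=\Omega(2^i)$, it adds $O(\xi\Lambda)$ to the total weight. Afterwards we therefore still have $w(I)=O(\xi\Lambda)$ and $W(\ell)=O(\Lambda)$. Also $B=\Theta(2^s)$ on $I$, by (2).

Weights only increase during step 3. So an interval that is heavy at any time in that step is heavy at its end. By Lemma 3(b) and (c), the scratch store ends with shape $O(k)$. Step 4 thus raises $H$ by $O(u_ik/L)=O(Ku_i)$, at cost $O(\xi2^i\Lambda)$.

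Finally, $B=\Theta(R)$ throughout, so the drift of the event is at most a constant times the sum of the drifts of its steps. □

LEMMA 5. *A merge has $g\ge0$. With superscripts denoting the two inputs, in either order,*
$$\sum B^1\,|w_q-w^1_q|\le(L+1)g\qquad\text{and}\qquad\min\big(B^1(y),B^2(y)\big)\,W^1(y)\le2g.$$
*Here $y$ and the positions in the sum are active in input 1.*

PROOF. We have $B=B^1+B^2$. Monotonicity and subadditivity of shape, together with (I1), give $E^1_q\le E_q\le E^1_q+E^2_q$. Put $t=B^1/B$, and let an input's $\phi_q$ be zero where that input is inactive. Convexity gives $\phi_q\le t\phi^1_q+(1-t)\phi^2_q$. Hence
$$g\ge\sum_{q,x}\big((1-t)\phi^1_q+t\phi^2_q\big).$$
From $w_q\le w^1_q+\phi^2_q/B$ we get $B^1(w_q-w^1_q)\le t\phi^2_q$. From $w_q\ge t^{L+1}w^1_q$ we get $B^1(w^1_q-w_q)\le(L+1)(1-t)\phi^1_q$. This proves the first inequality.

For the second, observe that
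$$(1-t)\phi^1_q=\frac{B^1B^2}{B^1+B^2}\,w^1_q\ge\tfrac12\min(B^1,B^2)\,w^1_q,$$
and sum over all $q$ and $x\ge y$. □

Define the *activity* of a Seal to be its cost, and that of any other event to be $Lg$. The *life* of a buffer consists of the Absorb that creates it and all later events, before its own Seal, that act on a sketch containing it.

LEMMA 6. *Suppose a buffer is sealed after a life of total activity $\mathcal A$. Then the Seal satisfies the hypothesis of Lemma 2, has no gain, and has cost $O(2^{-h}L\mathcal A/\xi)$.*

PROOF. Every earlier event has drift at most a constant times its activity. This follows from Lemmas 4 and 5 and, for earlier Seals, from induction and Lemma 2. For a merge, drift is measured from the input that holds the buffer.

Let superscript 0 denote the state just before the buffer's creation. The set $X=\{x:B^0(x)\ge2^{s-10}\}$ is a suffix containing $I$. Since $R$ never decreases, (2) gives $B\ge B^0/24\ge2^{s-15}$ on $X$ throughout the life. Thus
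$$\Gamma:=\sum_{\text{events in the life}}\ \sum_{q,\ x\in X}|w'_q(x)-w_q(x)|=O(2^{-s}\mathcal A).\tag{5}$$

We claim that $\mathcal A\ge c_02^s\theta$ for a small absolute constant $c_0>0$. Suppose not. Then $\Gamma\le\theta$, so $|W-W^0|\le\theta$ on $X$ throughout the life. We show that none of the reasons for sealing can hold.

*The name is not shared.* Equal names arise only at a merge, in whose inputs both buffers were fresh. Apply the second inequality of Lemma 5 at the larger of their right endpoints, taking the corresponding input as input 1. By (3) and monotonicity of $B^2$, that merge has $g=\Omega(2^s\Lambda)$. This contradicts the bound on $\mathcal A$.

*The buffer is fresh.* Consider a merge in its life, with the buffer in input 1. Since $W^1(r)\ge\Lambda/2$, Lemma 5 gives
$$\min\big(B^1(r),B^2(r)\big)\le4g/\Lambda<2^{s-15}.$$
The minimum must be $B^2(r)$, so the merge raises $R(r)$ by at most $24g/\Lambda$. Summing over merges, $R(y)\le R^0(y)+2^{s-5}$ for all $y\le r$. Hence
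$$B^0(y)/24\le B(y)\le24B^0(y)+2^{s-3}\qquad(y\le r).$$
Together with $|W-W^0|\le\theta$, this gives $I\subseteq Z_2$.

A position $y\notin I$ falls into one of four cases, and in each of them $y\notin Z$:

- If $y\notin X$, then $y<\ell$ and $B(y)\le24\cdot2^{s-10}+2^{s-3}<2^s$.
- If $B^0(y)>2^{s+10}$, then $B(y)>2^{s+1}$.
- If $y\in X$ and $W^0(y)>(1+\xi)^2\Lambda$, then $W(y)>(1+\xi)\Lambda$.
- If $y\in X$ and $W^0(y)<(1+\xi)^{-2}\Lambda$, then $W(y)<\Lambda$.

So $Z\subseteq I$.

*The shape is small.* Let $\bar w_q(x)$ be the maximum of $w_q(x)$ over state 0 and the states following the events of the life. Let $\bar\omega_c$ be the corresponding prices. For the $O(K)$ colors now present,
$$\sum_c(\bar\omega_c-\omega^0_c)(I)=O(K\Gamma)=O(K\theta),\qquad\sum_c\bar\omega_c(I)=O(k\theta).\tag{6}$$
An interval $J$ that was heavy for $c$ in any of these states satisfies $\omega^0_c(J\cap I)>\theta/2$ or $(\bar\omega_c-\omega^0_c)(J\cap I)>\theta/2$. Lemma 3(c) bounds the pairs $(c,J)$ of the first kind by $O(k)$. By (6), there are $O(K)$ pairs of the second kind per length, hence $O(k)$ in all. Every occupied position was a mark when it became occupied. By Lemma 3(b), the shape is $O(k)$, which is less than $k/\xi$.

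*There are few occupied pairs.* Consider an upper color $c$; lower colors are symmetric. For an occupied position $z\ne\ell$, its *territory* is $[z-1,z^+]$, where $z^+$ is the next position occupied by $c$ in the buffer, or $r$ if there is none. We show that every territory always has $\bar\omega_c$-price at least $d\theta/2$.

Vacating a position only enlarges territories, and occupying $\ell$ changes none. Any other new position $z$ arises from case 2 of Absorb, for an atom at some $y\ge z$. No position in $[z,y]$ was occupied, so the new territory contains $[z-1,y]$. The mark preceding $z$ is at distance more than $d\theta$ from $y$. By Lemma 3(a), either that mark is $z-1$, or $z$ is at distance more than $(d-1)\theta$ from $y$. In both cases the new territory has price at least $d\theta/2$.

The only other territory affected is that of the occupied position preceding $z$, if any. That position is at distance more than $2d\theta$ from $y$, hence more than $d\theta$ from $z$. So its territory also keeps the required price.

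Each edge lies in at most two territories of a color. By (6) and $d\le2L$, the number of occupied pairs is at most
$$\sum_c\Big(1+\frac{4\bar\omega_c(I)}{d\theta}\Big)=O(k/d),$$
which is less than $k/(\xi d)$. This proves the claim.

It remains to bound the cost. Seal has top priority, and one event adds at most two pairs to a buffer. So the sealed buffer has shape $O(k/\xi)$. Rounding and the increase in $H$ have no favorable part. They give $\Delta_q=O(2^{s-h}/L)\le B/L$ on $x\ge\ell$, and no change elsewhere. Since $W(\ell)\le2\Lambda+\Gamma$, (5) and the claim give
$$\mathrm{cost}=O\big(2^{s-h}(\Lambda+\Gamma)\big)=O\big(2^{-h}(2^s\Lambda+\mathcal A)\big)=O(2^{-h}L\mathcal A/\xi).\qquad\square$$

**Soundness.** The label of a fresh buffer differs by $O(1)$ in each coordinate from that of a nonempty zone, and $d$ takes $O(\log L)$ values. So there are $O(L\log L/\xi)$ buffers whenever Seal does not apply. Buffers are created only in such states, and a merge combines two such states. Hence this bound holds at all times, and each event lies in the lives of $O(L^2/\xi)$ buffers.

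Consider all events leading to the current sketch. Let $\Sigma$ be the total cost of the Seals and $G$ the total drop of the other events. By Lemma 6, $2^h\ge L^5$ and $L\ge\xi^{-3}$,
$$\Sigma\le O\Big(\frac{2^{-h}L^3}{\xi^2}\Big)(LG+\Sigma)\le O(\xi)(G+\Sigma).$$
Thus $\Sigma=O(\xi G)$. By Lemma 2, the Seals raise the potential by $O(\Sigma)\le G$ in total. The current potential is therefore at most the sum in (4). This proves (I4) and, with Lemma 1, completes the induction.

**Space.** In a reduced sketch, a zone with label $(s,j)$ has segments only at levels $s-2h<i<s+12$. The lower bound holds because Absorb does not apply, and the upper bound follows from (I3) and (2). There are thus $O(L\log L/\xi)$ segments. Each has shape and number of atoms below $k/\xi$, so it takes $O(k/\xi)$ bits with multiplicities written in unary.

There are also $O(L\log L/\xi)$ buffers. The name, interval and occupied pairs of each take $O(k/\xi)$ bits. A buffer has at most $\nu=k/(\xi d)$ counters. By freshness and (2), its mass is $O(2^s)$, which is $O(2^{3d}d\nu)$ units. By concavity of the logarithm, self-delimiting binary codes for the counters take $O(\nu\log(2^{3d}d))=O(k/\xi)$ bits.

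The total is $O(kL\log L/\xi^2)=O(\epsilon^{-1}L^2\log L)$ bits.

**Termination and Time.** Fix one reduction, during which $R$ does not change. Call an atom *old* if it was in a level store at the start, or came from sealing a buffer present at the start. A buffer receives mass only when fresh, so sealing it yields $O(2^hk/\xi)$ atoms. Since $2^h\le L^{10}$, there are $\mathrm{poly}(k)$ old atoms.

Every other atom, at level $i$ and position $y$, has $2^i\ge R(y)/\mathrm{poly}(L)$. Indeed, it was produced either from a segment to which Absorb did not apply, or from a buffer created during this reduction.

Therefore each Absorb of an atom that is not old, each segment Discard and each promotion issues budget at least $R(r)/\mathrm{poly}(k)$ at its position $r$. Since $\hat B\le4R$, there are only $\mathrm{poly}(k)$ such events for each value of $\lfloor\log R(r)\rfloor$. In particular, there are $\mathrm{poly}(k)$ Absorbs in all.

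Buffer Discards and newly created buffers are each no more numerous than Absorbs, which also bounds the Seals. A non-promoting Compact lowers $\sum_iS_i(U-1)$ by at least $k/(2\xi)-O(k)\ge1$, while any other event raises it by at most $\mathrm{poly}(k)$. So the reduction ends after $\mathrm{poly}(k)$ events.

Each event takes polynomial time. All stored functions and weights are step functions with $\mathrm{poly}(k)$ pieces and rational values of $\mathrm{poly}(k)$ bits. All keys that are not stored share the same weight function. Zones are found by binary search, and heavy intervals by descending the dyadic tree.

Theorem 1 and the epoch reduction of Section 3 now give the stated estimates. □
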